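# Resilient Routing under Cascading Failures on Trees of Arbitrary Out-Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the margin of resilience of distributed routing in the cascade model of Savla, Como and Dahleh, on trees with one origin and one destination. Their Backward Propagation Algorithm gives an upper bound on this margin. They proved it tight for trees with out-degree at most three whose induced routing is flow monotone. We prove a lower bound that needs neither hypothesis: on every tree of depth $d$, some distributed policy attains the upper bound within a factor $8^{d-1}$. No loss occurs at a node that meets the earlier hypotheses, or at a node of any out-degree whose branches have convex resilience functions. This determines the optimal margin exactly on every tree in which each internal link can carry the maximum flow of the subnetwork it feeds, and gives a closed formula for parallel links. We also construct trees on which every distributed policy misses the upper bound by a factor exponential in $d$. The worst-case ratio on trees is therefore $2^{\Theta(d)}$.

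## I. Introduction

When a link of an infrastructure network fails, its flow moves to other links and may overload them in turn. If the nodes reroute using only local information, a small loss of capacity can disconnect a network that has ample capacity overall. It is therefore of interest to know how large a loss the best local policy can withstand.

Overload cascades under a prescribed redistribution rule have been studied by simulation [1] and as attack optimization problems [2], and their optimal control in DC power networks is treated in [3]. The resilience of local routing in continuous-time flow models is analyzed in [4]–[7]. The closest work is that of Savla, Como and Dahleh [8], who introduced the discrete-time model used here. Their Backward Propagation Algorithm (BPA) computes an upper bound $S^*$ on the optimal margin of resilience $\mathcal R^*$. Their main theorem gives $\mathcal R^*=S^*$ for trees with out-degree at most three, provided that the routing derived from the BPA is flow monotone. They also treat symmetric trees, verify flow monotonicity for some small topologies and their concatenations, and show that it can fail. We know of no later work that removes either hypothesis.

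This paper determines how far $\mathcal R^*$ can be from $S^*$ on a tree. The difficulty is that the BPA optimizes separately for each inflow and each order of failures. A policy must instead serve all of them with one function of the current inflow and the current set of active links.

We make three contributions. First, we prove that $\mathcal R^*\ge S^*/\kappa$ on every tree of depth $d$, for a factor $\kappa\le 8^{d-1}$ that equals one under the hypotheses of the main theorem of [8]. Second, we show that convexity of the functions computed by the BPA gives $\kappa=1$ at any out-degree, with flow monotonicity as a conclusion. A simple condition on the capacities guarantees this convexity. Third, we show that an exponential dependence on $d$ is unavoidable.

The proofs borrow from two other areas. In the convex case we use the potential of Hart and Mas-Colell [9] for the egalitarian solution of Kalai and Samet [10]. In the general case we use parametric division rules in the sense of Young [11]. We generate them by a growth process modeled on the primal-dual knapsack algorithm of Carnes and Shmoys [12], combined with the doubling technique of online algorithms [13].

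Section II recalls the model. Section III states the results, Section IV proves them, and Section V concludes. The appendix establishes the elementary properties of the BPA that are used throughout.

We write $[x]^+=\max\{x,0\}$ and $\mathcal J-e=\mathcal J\setminus\{e\}$. For a vector $x$ indexed by links, $x_{\mathcal J}=\sum_{e\in\mathcal J}x_e$. Inequalities between vectors refer to their common coordinates. The head of link $e$ is $\tau_e$, and $\mathcal E_v^+$ is the set of links leaving node $v$.

## II. Cascade Model and Problem Formulation

A network $\mathcal N=(\mathcal V,\mathcal E,C)$ is a finite acyclic directed multigraph with capacities $C_e>0$, an origin $0$ and a destination $n$. Every node lies on a path from $0$ to $n$. The following assumption holds throughout.

**Assumption 1.** $\mathcal N$ is a *tree*: every node other than $0$ and $n$ has exactly one incoming link.

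The *depth* of $\mathcal N$ is the number of links on a longest path. The *branch* with top link $e$ consists of $e$ and everything downstream of it. The *effective capacities* are defined by
$$\Gamma_n=+\infty,\qquad \Gamma_e=\min\{C_e,\Gamma_{\tau_e}\},\qquad \Gamma_v=\sum_{e\in\mathcal E_v^+}\Gamma_e\quad(v\ne n).$$
Thus $\Gamma_0$ is the maximum flow. The origin receives a constant inflow $\lambda\in(0,\Gamma_0)$.

**Definition 1.** A *local policy* at $v\ne n$ assigns to each nonempty $\mathcal J\subseteq\mathcal E_v^+$ and each $\mu\ge0$ a vector $G^v(\mathcal J,\mu)\in\mathbb R_+^{\mathcal J}$ with sum $\mu$. It is

- *link monotone* if $G^v(\mathcal J,\mu)\le G^v(\mathcal K,\mu)$ whenever $\mathcal K\subseteq\mathcal J$;
- *flow monotone* if $G^v(\mathcal J,\mu)$ is nondecreasing in $\mu$;
- *monotone* if it has both properties.

A *distributed routing policy* $\mathcal G$ consists of a link monotone local policy at every $v\ne n$.

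At time $0$ all nodes and links are active and $C(0)=C$. The flow $f(0)$ is the equilibrium generated by $\mathcal G$, and it is required to be *feasible*: $f_e(0)<C_e$ for all $e$. Let $\mathcal E_v^+(t)$ be the set of active links leaving $v$. Let $\lambda_v(t)$ be the flow on the active links entering $v$, with $\lambda_0(t)=\lambda$. The state evolves as follows.

- An active link $e$ is inactive from time $t+1$ on if $f_e(t)\ge C_e(t)$ or if $\tau_e$ is inactive at time $t$.
- A node $v\ne n$ is inactive from time $t+1$ on if $\mathcal E_v^+(t)=\emptyset$. The destination is always active.
- $f_e(t+1)=G_e^v(\mathcal E_v^+(t),\lambda_v(t))$ for $e\in\mathcal E_v^+(t)$, and $f_e(t+1)=0$ if $e$ is inactive at time $t$.
- $C(t+1)=C(t)-\delta(t+1)\ge0$, where $\delta(t)\in\mathbb R_+^{\mathcal E}$ is the *disturbance*.

### A. Problem formulation

The dynamics is *transferring* if $\lambda_n(t)\to\lambda$. The *magnitude* of the disturbance is $\mathcal D(\delta)=\sum_{t,e}\delta_e(t)$.

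**Definition 2.** The *margin of resilience* $\mathcal R(\mathcal N,\lambda,\mathcal G)$ is the infimum of $\mathcal D(\delta)$ over the disturbances under which the dynamics is not transferring. Its supremum over distributed routing policies is $\mathcal R^*(\mathcal N,\lambda)$.

## III. Main Results

### A. Backward propagation and known bounds

The BPA of [8] starts from $S_n\equiv+\infty$ and proceeds upstream. For $e\in\mathcal E_v^+$ and $\mathcal J\subseteq\mathcal E_v^+$, it sets
$$S_e(\mu)=\min\{[C_e-\mu]^+,\,S_{\tau_e}(\mu)\},\tag{1}$$
$$S(\mathcal J,r,\mu)=\max_{x\in\mathcal X(\mathcal J,r,\mu)}\ \min_{e\in\mathcal J}\big(S_e(x_e)+S(\mathcal J-e,x,\mu)\big),\tag{2}$$
and $S_v(\mu)=S(\mathcal E_v^+,\mathbf 0,\mu)$. Here
$$\mathcal X(\mathcal J,r,\mu)=\{x\in\mathbb R_+^{\mathcal J}: r\le x\le C,\ x_{\mathcal J}=\mu\},$$
and the value in (2) is $0$ if $\mathcal J$ or $\mathcal X(\mathcal J,r,\mu)$ is empty. Let $g(\mathcal J,r,\mu)$ be the set of maximizers in (2), and put $S^*(\mathcal N,\lambda)=S_0(\lambda)$.

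By Lemma 1 in the appendix, each $S_e$ is continuous and nonincreasing, equals $\Gamma_e$ at zero, and is positive exactly on $[0,\Gamma_e)$. The same holds for each $S_v$ with $v\ne n$.

Theorem 1 of [8] states that, on every acyclic network,
$$\mathcal R^*(\mathcal N,\lambda)\le S^*(\mathcal N,\lambda).\tag{3}$$
This is the only result of [8] that our proofs use.

A *BPA routing* at $v$ is a link monotone local policy satisfying
$$r^*:=G^v(\mathcal E_v^+,\mu)\in g(\mathcal E_v^+,\mathbf 0,\mu),\qquad G^v(\mathcal J,\mu)\in g(\mathcal J,r^*,\mu)$$
whenever these sets are nonempty. Theorem 2 of [8] states that BPA routing attains (3) on a tree if all out-degrees are at most three and the routing is flow monotone at every $v\ne0,n$.

### B. Monotone routing at a single node

For an ordering $e_1,\dots,e_k$ of $\mathcal E_v^+$, put $\mathcal J_i=\{e_i,\dots,e_k\}$. We measure a local policy by the cost of its cheapest order of failures:
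$$W_v(\mu)=\min_{\text{orderings}}\ \sum_{i=1}^kS_{e_i}\big(G^v_{e_i}(\mathcal J_i,\mu)\big).\tag{4}$$

**Proposition 1.** *Suppose that $S_e$ is convex for every $e\in\mathcal E_v^+$. Then $S_v$ is convex, and there is a monotone local policy at $v$ with $W_v=S_v$. This policy satisfies $G^v(\mathcal J,\mu)\in g(\mathcal J,\mathbf 0,\mu)$ whenever $\mu\le\Gamma_{\mathcal J}$.*

Remark 7 of [8] leaves open whether the maximizers in (2) with $r=\mathbf 0$ are always link monotone. Proposition 1 provides a link monotone choice in the convex case. In general no such choice exists.

**Example 1.** Let $\lambda=35$. The origin has two links $e_1,e_2$ to the destination, each of capacity $35$, and a link $e_3$ of capacity $1727/8$. Link $e_3$ feeds a complete binary tree with eight terminal links of capacity $35$ and inner links of very large capacity.

A node with two identical branches has $S_v(\mu)=S_e(\mu/2)+S_e(\mu)$. Hence $S_{\tau_{e_3}}(\mu)=280-27\mu/8$ on $[0,35]$. On this interval write $S_{e_i}(x)=C_{e_i}-\phi_i(x)$. Then $\phi_1(x)=\phi_2(x)=x$, while $\phi_3$ is strictly increasing, with $\phi_3(x)=x$ for $x\le27$ and $\phi_3(35)=54$. Recursion (2) minimizes the worst-case sum of the $\phi_i$.

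On $\{e_1,e_3\}$ this sum is $\max\{x_1+54,\ \phi_3(35-x_1)+35\}$, whose only minimizer is $x_1=8$. Link monotonicity would thus force $x_1,x_2\le8$ when all three links are active. Removing $e_3$ first then yields a sum of at least $19+17.5+35=71.5$. However, the split $(8.25,8.25,18.5)$ keeps the sum at most $71$: continue with $(17.5,17.5)$ if $e_3$ is removed, and with $(8.25,26.75)$ otherwise. So no choice of maximizers is link monotone.

Without convexity, a monotone policy still achieves a constant fraction of $S_v$, at all inflows simultaneously.

**Proposition 2.** *At every node $v\ne n$ there is a monotone local policy such that*
$$W_v(\mu)\ge \frac{S_v(\mu)}{\min\{|\mathcal E_v^+|,8\}}\qquad\text{for all }\mu\ge0.$$

### C. Lower bound on the margin of resilience

**Definition 3.** A node $v\ne n$ is *regular* if one of the following holds:

(a) $S_e$ is convex for every $e\in\mathcal E_v^+$.

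(b) $|\mathcal E_v^+|\le3$ and some BPA routing at $v$ is flow monotone. For $v=0$, flow monotonicity is replaced by the condition $G_e^0(\mathcal E_0^+,\lambda)<\Gamma_e$ for all $e\in\mathcal E_0^+$.

Put $\kappa_v=1$ if $v$ is regular and $\kappa_v=\min\{|\mathcal E_v^+|,8\}$ otherwise. Let $\kappa$ be the largest product of the $\kappa_v$ over the non-destination nodes of a path from $0$ to $n$.

The following is our main result.

**Theorem 1.** *Let $\mathcal N$ be a tree of depth $d$ and let $0<\lambda<\Gamma_0$. There is a distributed routing policy, with feasible initial flow, under which the dynamics is transferring for every disturbance with $\mathcal D(\delta)<S^*(\mathcal N,\lambda)/\kappa$. Moreover,*
$$\frac{S^*(\mathcal N,\lambda)}{8^{d-1}}\ \le\ \frac{S^*(\mathcal N,\lambda)}{\kappa}\ \le\ \mathcal R^*(\mathcal N,\lambda)\ \le\ S^*(\mathcal N,\lambda).$$

**Remark 1.** The condition at the origin in (b) follows from feasibility of the initial flow, which is a standing assumption in [8]. Under the hypotheses of [8, Theorem 2], every node therefore satisfies (b), and Theorem 1 recovers $\mathcal R^*=S^*$.

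Condition (a) can be ensured through the capacities, with no restriction on out-degree, depth or symmetry.

**Corollary 1.** *Let $\mathcal N$ be a tree and let $0<\lambda<\Gamma_0$. Suppose that every link $e$ with $\tau_e\ne n$ satisfies either $C_e\ge\Gamma_{\tau_e}$, or $[C_e-\mu]^+\le S_{\tau_e}(\mu)$ for all $\mu\ge0$. Then $\mathcal R^*(\mathcal N,\lambda)=S^*(\mathcal N,\lambda)$, and this value is attained by a monotone policy that does not depend on $\lambda$. In particular, for $k$ parallel links,*
$$\mathcal R^*(\mathcal N,\lambda)=\sum_{\emptyset\ne\mathcal K\subseteq\mathcal E}\frac{[C_{\mathcal K}-\lambda]^+}{|\mathcal K|\binom{k}{|\mathcal K|}}.\tag{5}$$

**Remark 2.** Expression (5) is the potential [9] of the cooperative game $\mathcal K\mapsto[C_{\mathcal K}-\lambda]^+$. The optimal split for parallel links is O'Neill's random arrival rule [14]. In that case, link monotonicity also follows from Sprumont's theorem that the Shapley value is population monotonic on convex games [15].

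### D. Necessity of an exponential factor

**Theorem 2.** *For every integer $h\ge0$ there are a tree $\mathcal N$ of depth $3h+1$ and an inflow $\lambda\in(0,\Gamma_0)$ such that*
$$\mathcal R^*(\mathcal N,\lambda)\le400\,(3/4)^h\,S^*(\mathcal N,\lambda).$$
*This remains true if the local policies are not required to be link monotone.*

Theorems 1 and 2 show that the supremum of $S^*/\mathcal R^*$ over trees of depth at most $d$ is $2^{\Theta(d)}$.

## IV. Proofs of the Main Results

### A. Proof of Proposition 1

By convexity and Lemma 1, $S_e$ is strictly decreasing on $[0,\Gamma_e]$. Let $X_e$ be its inverse, extended by zero beyond $S_e(0)$. Then $X_e$ is continuous, convex and nonincreasing on $\mathbb R_+$. It is strictly decreasing where it is positive, and $X_e(0)=\Gamma_e$.

For a pair $\xi=(\mathcal J,\mu)$ with $\mathcal J\subseteq\mathcal E_v^+$ and $\mu>0$, write $\xi-e=(\mathcal J-e,\mu)$ and $m(\xi)=\min\{\mu,\Gamma_{\mathcal J}\}$. Define $P(\emptyset,\mu)=0$ and, recursively,
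$$P(\xi)=\min\Big\{p\ge\max_{e\in\mathcal J}P(\xi-e):\ \sum_{e\in\mathcal J}X_e\big(p-P(\xi-e)\big)\le\mu\Big\}.$$
For $e\in\mathcal J$ put
$$s_e(\xi)=P(\xi)-P(\xi-e)\ge0,\qquad x_e(\xi)=X_e(s_e(\xi)),$$
and put $x_e(\xi)=0$ for $e\notin\mathcal J$. By induction, $P(\xi)=0$ when $\mu\ge\Gamma_{\mathcal J}$.

*Step 1: $\sum_ex_e(\xi)=m(\xi)$.* The sum is at most $\mu$ and at most $\Gamma_{\mathcal J}$. If $P(\xi)>\max_eP(\xi-e)$, it equals $\mu$ by continuity. Otherwise $P(\xi)=P(\xi-j)$ for some $j$. Then $x_j(\xi)=\Gamma_j$. For $e\ne j$ we have $s_e(\xi)\le s_e(\xi-j)$, because $P(\xi-e)\ge P(\xi-e-j)$. By induction on $|\mathcal J|$, the sum is at least $\Gamma_j+m(\xi-j)\ge m(\xi)$.

If $\mathcal J\ne\emptyset$, some $x_e(\xi)$ is therefore positive. It follows that
$$u_e>s_e(\xi)\ \text{ for all }e\in\mathcal J\quad\Longrightarrow\quad\sum_{e\in\mathcal J}X_e(u_e)<m(\xi).\tag{6}$$

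*Step 2: $S_e(x_e(\xi))=s_e(\xi)$ for $e\in\mathcal J$.* It suffices to prove $s_e(\xi)\le S_e(0)$, which we do by induction on $|\mathcal J|$. Suppose that $s_j(\xi)>S_j(0)$. Then $x_j(\xi)=0$, so $\mathcal J\ne\{j\}$. For $e\in\mathcal J-j$, the definition of $s$ and the induction hypothesis give
$$s_e(\xi)-s_e(\xi-j)=s_j(\xi)-s_j(\xi-e)>0.$$
Applying (6) at $\xi-j$ gives $m(\xi)=\sum_{e\ne j}x_e(\xi)<m(\xi-j)$, which is impossible.

*Step 3: a four-point inequality.* A *move* either deletes a link of $\mathcal J$ or adds a positive constant to $\mu$. We claim that any two moves $A,B$ that do not delete the same link satisfy
$$P(\xi)\ge P(A\xi)+P(B\xi)-P(AB\xi).\tag{7}$$
When $A$ deletes $e$, this says that $s_e(\xi)\ge s_e(B\xi)$.

We use induction on $|\mathcal J|$ plus the number of moves among $A,B$ that raise $\mu$. The case $\mathcal J=\emptyset$ is trivial. Let $p$ be the right side of (7), and suppose that $p>P(\xi)$. We show that every $e\in\mathcal J$ satisfies
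$$X_e\big(p-P(\xi-e)\big)\ge x_e(A\xi)+x_e(B\xi)-x_e(AB\xi).\tag{8}$$

If $A$ deletes $e$, then $p-P(\xi-e)=s_e(B\xi)$, and (8) is an equality. The case where $B$ deletes $e$ is symmetric. Otherwise put $\alpha=s_e(A\xi)$, $\beta=s_e(B\xi)$ and $\gamma=s_e(AB\xi)$. The induction hypothesis at $\xi-e$, for the moves $A,B$, gives
$$p-P(\xi-e)\le\alpha+\beta-\gamma.$$
The hypothesis at $A\xi$, for the deletion of $e$ and the move $B$, gives $\alpha\ge\gamma$. Symmetrically, $\beta\ge\gamma$. In all three uses the induction parameter is smaller by one. Convexity gives $X_e(\alpha+\beta-\gamma)\ge X_e(\alpha)+X_e(\beta)-X_e(\gamma)$, and (8) follows.

Summing (8) and using Step 1, we obtain
$$\sum_{e\in\mathcal J}X_e\big(p-P(\xi-e)\big)\ge m(A\xi)+m(B\xi)-m(AB\xi)\ge m(\xi).$$
For the last inequality, write $m(\xi)=\Gamma_{\mathcal J}-[\Gamma_{\mathcal J}-\mu]^+$. Each move lowers $\Gamma_{\mathcal J}$ and $\Gamma_{\mathcal J}-\mu$ by fixed nonnegative amounts, and $[\cdot]^+$ is convex. The display contradicts (6), so (7) holds.

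*Step 4: the policy.* Put $G^v(\mathcal J,0)=\mathbf 0$ and
$$G_e^v(\xi)=x_e(\xi)\max\{1,\mu/\Gamma_{\mathcal J}\}.$$
This is a local policy by Step 1. By (7), neither factor decreases under a move that keeps $e$, so the policy is monotone. Also $S_e(G_e^v(\xi))=s_e(\xi)$: this is Step 2 if $\mu\le\Gamma_{\mathcal J}$, and otherwise both sides vanish. Every sum in (4) therefore telescopes, and $W_v(\mu)=P(\mathcal E_v^+,\mu)$.

Next we show by induction on $|\mathcal J|$ that $S(\mathcal J,r,\mu)\le P(\xi)$, with equality if $r\le x(\xi)$. By Step 1, every $y\in\mathcal X(\mathcal J,r,\mu)$ has a coordinate $y_e\ge x_e(\xi)$. For that link,
$$S_e(y_e)+S(\mathcal J-e,y,\mu)\le s_e(\xi)+P(\xi-e)=P(\xi),$$
which proves the inequality. If $\mu>\Gamma_{\mathcal J}$, both sides vanish. If $\mu\le\Gamma_{\mathcal J}$ and $r\le x(\xi)$, then $x(\xi)\in\mathcal X(\mathcal J,r,\mu)$. Since $x(\xi)\le x(\xi-e)$ on $\mathcal J-e$, every term of the minimum in (2) at $x(\xi)$ equals $P(\xi)$. So equality holds and $x(\xi)$ is a maximizer.

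Thus $S_v=P(\mathcal E_v^+,\cdot)=W_v$ on $(0,\infty)$, and $S_v(0)=W_v(0)=\Gamma_v$. Finally, (7) with two equal increases of $\mu$ shows that $S_v$ is midpoint convex on $(0,\infty)$. Being continuous on $\mathbb R_+$, it is convex. ∎

### B. Proof of Proposition 2

Write $E=\mathcal E_v^+$ and $k=|E|$, and fix $\varepsilon>0$. In this subsection, $X_e$ is the inverse of the function $x\mapsto S_e(x)+\varepsilon(\Gamma_e-x)$ on $[0,\Gamma_e]$, extended by zero beyond $\bar s_e=(1+\varepsilon)\Gamma_e$. It is nonincreasing and Lipschitz, with $X_e(0)=\Gamma_e$ and
$$\min\{s,\bar s_e\}-\varepsilon\Gamma_e\le S_e(X_e(s))\le s.\tag{9}$$

We use two observations. For the first, take a continuous, coordinatewise nonincreasing curve in $\mathbb R_+^E$ from $\Gamma=(\Gamma_e)_{e\in E}$ to $\mathbf 0$, and adjoin the ray $\{\theta\Gamma:\theta\ge1\}$. Let $G^v(\mathcal J,\mu)$ be the restriction to $\mathcal J$ of a point $x$ of the curve with $x_{\mathcal J}=\mu$. The curve is totally ordered, so this restriction is unique, and
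$$x\text{ on the curve},\quad x_{\mathcal J}\ge\mu\quad\Longrightarrow\quad G^v(\mathcal J,\mu)\le x.\tag{10}$$
In particular, every such curve defines a monotone local policy.

For the second, suppose that each nonempty $\mathcal J$ is assigned a vector $u(\mathcal J)\ge\mathbf 0$ with $\sum_{e\in\mathcal J}X_e(u_e(\mathcal J))\le\mu$. Then some ordering satisfies
$$S_v(\mu)\le\sum_{i=1}^ku_{e_i}(\mathcal J_i).\tag{11}$$
Indeed, a maximizer $x$ in (2) has a coordinate $x_e\ge X_e(u_e(\mathcal J))$, and then $S_e(x_e)\le u_e(\mathcal J)$ by (9). Remove this link and repeat. If the feasible set becomes empty, complete the ordering arbitrarily.

*Step 1: construction of a curve.* Let $p_j=2^j\varepsilon$, and choose $N\ge1$ with $p_N\ge\Gamma_v$. Start from $y^0=\Gamma$ and $\nu_0=\Gamma_v$. At stage $j=1,\dots,N$, take a parameter $\nu\in[0,\nu_{j-1}]$ and solve
$$\dot s_e=\min\{x_e,z\},\qquad x_e=\min\{y_e^{j-1},X_e(s_e)\},\qquad z=\varepsilon+[x_E-\nu]^+\tag{12}$$
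from $s(0)=\mathbf 0$, up to the time $T$ at which $\int_0^Tz\,dt=p_j$. The variable $t$ here is auxiliary and unrelated to the network dynamics.

The system is Lipschitz in $(s,\nu)$ and $z\ge\varepsilon$. Hence $T$ and $x(T)$ depend continuously on $\nu$. The quantity $x_E(T)-\nu$ is nonnegative at $\nu=0$ and nonpositive at $\nu=\nu_{j-1}=y_E^{j-1}$. Let $\nu_j$ be a zero of it. Denote the corresponding solution by $s^j,x^j,z^j,T_j$, and put $y^j=x^j(T_j)$.

The path $x^j$ is nonincreasing from $y^{j-1}$ to $y^j$. Therefore
$$z^j(t)=\varepsilon+x_E^j(t)-\nu_j\qquad(0\le t\le T_j).\tag{13}$$
Also $s_e^j\le\bar s_e$, since $\dot s_e=0$ whenever $s_e\ge\bar s_e$. Concatenate $x^1,\dots,x^N$ and the segment from $y^N$ to $\mathbf 0$. Let $W^\varepsilon$ be the function (4) for the policy of this curve.

*Step 2: if $j\ge1$ and $0\le\mu\le\nu_j-\varepsilon$, then $W^\varepsilon(\mu)\ge p_j-\varepsilon\Gamma_v$.* Fix an ordering. For $t\in[0,T_j]$, the set
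$$I(t)=\{i:x^j_{\mathcal J_i}(t)\ge\mu\}$$
is a nonempty initial segment of $\{1,\dots,k\}$. The coordinates $x_{e_i}^j(t)$ with $i\notin I(t)$ sum to at most $\mu$. Hence, by (13),
$$\sum_{i\in I(t)}x_{e_i}^j(t)\ge x_E^j(t)-\mu\ge z^j(t).$$
By (12), it follows that $\sum_{i\in I(t)}\dot s_{e_i}^j(t)\ge z^j(t)$.

For $i\in I(0)$, the times at which $i\in I(t)$ form an interval $[0,t_i]$. By (10),
$$G_{e_i}^v(\mathcal J_i,\mu)\le x^j_{e_i}(t_i)\le X_{e_i}\big(s_{e_i}^j(t_i)\big).$$
By (9), the cost of the ordering is therefore at least
$$\sum_{i\in I(0)}s_{e_i}^j(t_i)-\varepsilon\Gamma_v=\int_0^{T_j}\sum_{i\in I(t)}\dot s_{e_i}^j(t)\,dt-\varepsilon\Gamma_v\ge p_j-\varepsilon\Gamma_v.$$

*Step 3: $S_v(\nu_j)\le4p_j$ for $j\ge1$.* We run the first $j$ stages on a common clock. For $t>T_q$, keep $s^q$ and $x^q$ constant and put $z^q=0$. Define
$$\hat s_e=\max_{1\le q\le j}s_e^q,\qquad\hat x_e=X_e(\hat s_e),\qquad Z=\sum_{q=1}^jz^q.$$
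Almost everywhere, the derivative of $\hat s_e$ equals that of some $s_e^q$ attaining the maximum. Thus, almost everywhere,
$$\frac{d\hat s_e}{dt}\le\min\{\hat x_e,Z\}.\tag{14}$$

We claim that
$$\hat x_e(t)\le y_e^j+\sum_{q=1}^j\big(x_e^q(t)-y_e^q\big).$$
For $j=1$ this is an equality. For $j>1$, put $D=\sum_{q<j}(x_e^q(t)-y_e^q)\ge0$. Induction gives
$$\hat x_e(t)\le\min\{y_e^{j-1}+D,\ X_e(s_e^j(t))\}\le x_e^j(t)+D,$$
which is the claim. Summing over $e$ and using (13), we get
$$\hat x_E(t)-\nu_j\le Z(t).\tag{15}$$

Since $Z$ eventually vanishes, $t_{\mathcal J}=\min\{t\ge0:\hat x_{\mathcal J}(t)\le\nu_j\}$ is finite. Apply (11) with $u(\mathcal J)=\hat s(t_{\mathcal J})$. Some ordering then satisfies
$$S_v(\nu_j)\le\sum_i\hat s_{e_i}(t_{\mathcal J_i})=\int_0^\infty\sum_{i:\,t_{\mathcal J_i}>t}\frac{d\hat s_{e_i}}{dt}\,dt.$$
When the inner index set is nonempty, it is a segment $\{1,\dots,l\}$ with $\hat x_{\mathcal J_l}(t)>\nu_j$. By (15), $\sum_{i<l}\hat x_{e_i}(t)\le Z(t)$. By (14), the terms with $i<l$ contribute at most $Z(t)$ in total, and the term $i=l$ contributes at most $Z(t)$. Hence
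$$S_v(\nu_j)\le2\int_0^\infty Z\,dt=2\sum_{q=1}^jp_q\le4p_j.$$

*Step 4: all inflows.* Let $\varepsilon\le\mu\le\Gamma_v$, and let $j\in\{0,\dots,N\}$ be the largest index with $\nu_j\ge\mu$. If $j<N$, then $S_v(\mu)\le S_v(\nu_{j+1})\le8p_j$. If $j=N$, then $S_v(\mu)\le\Gamma_v\le p_j$. Using Step 2 when $j\ge1$, and $p_0=\varepsilon$ when $j=0$, we obtain
$$W^\varepsilon(\mu-\varepsilon)\ge S_v(\mu)/8-\varepsilon(1+\Gamma_v).\tag{16}$$

If $k<8$, use instead the curve $t\mapsto(X_e(t))_{e\in E}$. Choose $t$ with $\sum_eX_e(t)=\mu$. Then (11) gives $S_v(\mu)\le kt$. In any ordering, the first link $e_i$ with $X_{e_i}(t)>0$ has $G_{e_i}^v(\mathcal J_i,\mu)=X_{e_i}(t)$, so its cost is at least $t-\varepsilon\Gamma_v$. Since $W^\varepsilon$ is nonincreasing, (16) holds with $k$ in place of $8$.

The coordinates of a flow monotone policy are nondecreasing in $\mu$ and sum to $\mu$, so they are $1$-Lipschitz. By the Arzelà–Ascoli theorem, our policies converge locally uniformly along some sequence $\varepsilon\to0$. The limit is a monotone local policy. By (16) and continuity of the $S_e$, it satisfies the required bound for $0<\mu\le\Gamma_v$. The bound extends to $\mu=0$ by continuity, and it is trivial for $\mu>\Gamma_v$. ∎

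### C. Proof of Theorem 1 and Corollary 1

*Choice of the policy.* At a node satisfying (a), use the policy of Proposition 1. At any other regular node, use the BPA routing in (b). At the remaining nodes, use the policy of Proposition 2. We claim that
$$W_v\ge S_v/\kappa_v\qquad\text{for every }v\ne n.\tag{17}$$
Only case (b) needs checking. For an ordering $e_1,e_2,e_3$, the definition of BPA routing gives
$$S_v(\mu)\le S_{e_1}(r_{e_1}^*)+S(\mathcal J_2,r^*,\mu),$$
$$S(\mathcal J_2,r^*,\mu)\le S_{e_2}\big(G_{e_2}^v(\mathcal J_2,\mu)\big)+S_{e_3}(\mu).$$
Each inequality is trivial if the feasible set on its left is empty. Together they give (17). For out-degree one or two, the first inequality suffices.

*Feasibility.* Consider a node with a monotone policy, and let $\Gamma_v-\min_{e\in\mathcal E_v^+}\Gamma_e\le\mu<\Gamma_v$. Every nonempty proper subset $\mathcal J$ of $\mathcal E_v^+$ has $\Gamma_{\mathcal J}\le\mu$, so it contains a link with $G_e^v(\mathcal J,\mu)\ge\Gamma_e$. If $\mathcal E_v^+$ also contained such a link, some ordering would have cost zero. This would contradict (17), since $S_v(\mu)>0$.

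Hence $G_e^v(\mathcal E_v^+,\mu)<\Gamma_e$ for all $e$, and flow monotonicity extends this to all $\mu<\Gamma_v$. At an origin of type (b), the same inequality holds for $\mu=\lambda$ by definition. Proceeding downstream gives $f_e(0)<\Gamma_e\le C_e$ on every link.

*Cost of a failure.* Put $K_n=1$ and $K_v=\kappa_v\max_{e\in\mathcal E_v^+}K_{\tau_e}$, so that $K_0=\kappa$. We prove the following claim by induction upstream. Suppose that $v$ is inactive at time $t$ and that $\lambda_v(s)\le\mu$ for all $s<t$, where $\mu=\lambda$ if $v=0$. Then the disturbance on the links downstream of $v$ has magnitude at least $S_v(\mu)/K_v$.

Order $\mathcal E_v^+$ by the last times $t_1\le\dots\le t_k<t$ at which its links are active, breaking ties arbitrarily. Put $x_i=G_{e_i}^v(\mathcal J_i,\mu)$. For $s\le t_i$ we have $\mathcal J_i\subseteq\mathcal E_v^+(s)$. Monotonicity therefore gives $f_{e_i}(s)\le x_i$ for all $s\le t_i$. At the origin the inflow is constant, so link monotonicity suffices there.

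There are two ways in which $e_i$ can fail. If it is overloaded at time $t_i$, it has lost capacity at least $[C_{e_i}-x_i]^+$. Otherwise its head $u$ is inactive at time $t_i$. Since $e_i$ is the only link entering $u$, the induction hypothesis shows that the disturbance downstream of $u$ is at least $S_u(x_i)/K_u$. In both cases, by (1), the disturbance on the branch of $e_i$ is at least $S_{e_i}(x_i)/K_{\tau_{e_i}}$. The branches share no links, so summing over $i$ and applying (17) proves the claim.

*Conclusion.* If $\mathcal D(\delta)<S^*(\mathcal N,\lambda)/\kappa$, the origin is always active. The active sets are eventually constant. From then on, every active link has an active head, and every active node other than $n$ has an active outgoing link. By acyclicity, the flows become constant and conserved. Hence $\lambda_n(t)=\lambda$ for large $t$.

A node whose outgoing links all end at $n$ satisfies (a). Every path thus contains at most $d-1$ nodes that are not regular, so $\kappa\le8^{d-1}$. Together with (3), this proves Theorem 1. ∎

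For Corollary 1, we show by induction upstream that every $S_e$ is convex. This is clear if $S_e(\mu)=[C_e-\mu]^+$. In the remaining case, $C_e\ge\Gamma_u$, where $u=\tau_e\ne n$. By Proposition 1, $S_u$ is convex. Since $S_u(0)=\Gamma_u$ and $S_u(\Gamma_u)=0$, we get
$$S_u(\mu)\le[\Gamma_u-\mu]^+\le[C_e-\mu]^+.$$
Thus $S_e=S_u$ is convex. Every node satisfies (a), and Theorem 1 applies with $\kappa=1$ and the policies of Proposition 1.

For parallel links, Steps 1 and 2 of Section IV-A give $\sum_{e\in\mathcal J}s_e(\mathcal J,\lambda)=[C_{\mathcal J}-\lambda]^+$. Equivalently,
$$P(\mathcal J,\lambda)=\frac{[C_{\mathcal J}-\lambda]^+}{|\mathcal J|}+\frac1{|\mathcal J|}\sum_{e\in\mathcal J}P(\mathcal J-e,\lambda).$$
Deleting the links in uniformly random order visits a set $\mathcal K$ with probability $1/\binom{k}{|\mathcal K|}$. Unrolling the recursion therefore gives (5). ∎

### D. Proof of Theorem 2

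We first set up a way to bound the BPA from below and a way to describe attacks.

Call a link or node $\alpha$ *$(y,c)$-strong* if $S_\alpha(\Gamma_\alpha-y)\ge c$. A branch is strong if its top link is. To verify strength, read (2) as a game. A router chooses $x$, an attacker removes a link $e$ and pays $S_e(x_e)$, and $x$ becomes the new lower bound $r$.

Suppose that the router sets ceilings $0\le c_e\le\Gamma_e$ that never decrease during play. It can keep $x\le c$ as long as $c_{\mathcal J}\ge\mu$, because $r\le c$ and $r_{\mathcal J}\le\mu\le c_{\mathcal J}$. We say that the router *leaves $y$ on $e$* when $c_e=\Gamma_e-y$.

A state of the dynamics is *steady* if it does not change in the absence of disturbance. The initial state is steady, and every disturbance of finite duration leads to a steady state. In a steady state, flow is conserved at intermediate nodes and $f_e<C_e$ on all links. By induction upstream, the *spare* $\Gamma_e-f_e$ of every link is then positive. An inactive link has spare $\Gamma_e$.

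Call a branch with top link $e$ *$(y,b)$-fragile* if the following holds in every tree containing it, under arbitrary local policies. From any steady state in which $e$ is active with spare at most $y$, some disturbance on the branch, of finite duration and magnitude at most $b$, makes $e$ inactive.

Starting from a steady state, a disturbance on a branch affects nothing outside it while its top link $e$ is active. In particular, $f_e$ stays constant during that time. We always wait for a steady state between successive attacks, and we stop as soon as the targeted top link is inactive.

Let $H(a,b,d)$ be the following statement:

> For every sufficiently large $w$, there is a branch $\mathcal A(w)$ of depth $d$ and effective capacity $w$ that is $(a,a)$-strong and $(400a,b)$-fragile.

A single link shows that $H(1,400,1)$ holds. We prove that $H(a,b,d)$ implies $H(4a,3b,d+3)$.

*Step 1: auxiliary branches.* Let $j\in\{1,2,3\}$, and let $w\ge1000a$ be such that $\mathcal A(w)$ exists. We construct a branch $\mathcal B_j(w)$ of depth $d+1$, with any sufficiently large effective capacity, that is
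$$(4a,\,ja)\text{-strong},\qquad(1.01w,\,(j+1)a)\text{-strong},\qquad(0.99w,\,jb)\text{-fragile}.\tag{18}$$

Put $q=\lfloor w/(100a)\rfloor$, so that $qa\le0.01w$ and $3w/q\le400a$. Attach to a node $u$ exactly $q$ copies of $\mathcal A(w)$ and one extra link to $n$ of large capacity. Feed $u$ by a top link of capacity $\Gamma_u-(j-1)w-qa$. The capacity of the extra link adjusts the effective capacity of the branch.

For strength, the router leaves $a$ on each copy and $4a$ on the extra link. If the top link has spare $4a$, these ceilings remain sufficient after $j-1$ copies have been removed. The attacker must pay for $j$ copies or for the extra link, and so pays at least $ja$. If the spare is $1.01w\ge w+4a$, the same argument gives $(j+1)a$. In both cases the first term in (1) is at least $4a$.

For fragility, consider a steady state in which the top link is active with spare at most $0.99w$. The spares of the links leaving $u$ are positive and sum to at most $jw$. So fewer than $j$ copies are inactive. Some copy has spare at most $3w/q\le400a<w$. That copy is active and can be made inactive at cost at most $b$. After at most $j$ such attacks, the top link must be inactive. This proves (18).

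*Step 2: the new branch.* Fix $w$ as above, and put $L=Mw$ for an integer $M\ge4$ large enough that the following branches exist. Note that $4aM\le0.004L$.

- A node $u$ has $M$ *small* branches $\mathcal B_1(w)$, each of effective capacity $3L$. It also has one *large* branch $\mathcal B_3(9.8L)$, of effective capacity greater than $11L$.
- A node $v$ has a link to $u$ of capacity $\Gamma_u$. It also has $11M$ *side* branches $\mathcal B_2(w)$, each of effective capacity $8L$.
- The top link enters $v$ and has capacity $\Gamma_v-10L+4a$.

The new branch has depth $d+3$. By varying the large branch, we can give it any sufficiently large effective capacity.

*Step 3: the new branch is $(4a,4a)$-strong.* First, $u$ is $(1.95L,2a)$-strong. The router leaves $1.01w$ on each small branch and $4a$ on the large one. By (18), the first removal already costs at least $2a$.

Second, $u$ is $(9.95L,4a)$-strong. The router initially leaves $4a$ on each small branch and $1.01\cdot9.8L=9.898L$ on the large one. Once a small branch has been removed, it leaves only $4a$ on the large one. The ceilings remain sufficient after three small branches have been removed, since $9L+4a(M+1)\le9.95L$. Removing the large branch first costs at least $4a$. Removing it after one, two or three small branches brings the total to at least $a+3a$. Removing four small branches costs at least $4a$.

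The link from $v$ to $u$ inherits both properties by (1).

Third, $v$ is $(10L,4a)$-strong. The router leaves $4a$ on each side branch, at most $0.044L$ in total, and $9.95L$ on the link to $u$. Removing that link first costs at least $4a$. Removing a side branch costs at least $2a$. The router then leaves only $1.95L$ on the link to $u$, which is possible because $8L+1.95L+0.044L\le10L$. The next removal costs at least another $2a$.

By (1), the top link is $(4a,4a)$-strong.

*Step 4: the new branch is $(1600a,3b)$-fragile.* Consider any steady state in which the top link is active with spare at most $1600a$. The spares of the large, small and side branches sum to at most $10L+1596a\le10.5L$.

Suppose that the large branch has spare at most $9.7L$. Then it is active, and since $9.7\le0.99\cdot9.8$, it can be made inactive at cost at most $3b$. Its spare then exceeds $11L$. So the top link is inactive in the next steady state.

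Otherwise the small branches have total spare less than $0.8L$. One of them has spare less than $0.8w$, and we make it inactive at cost at most $b$. If the top link is still active in the next steady state, some side branch has spare at most $10.5L/(11M)<0.99w$. We make it inactive at cost at most $2b$. The two inactive branches have total spare $11L>10.5L$. So again the top link is inactive in the next steady state.

This proves $H(4a,3b,d+3)$. By induction, $H(4^h,400\cdot3^h,3h+1)$ holds for all $h$. Take the corresponding branch $\mathcal A(w)$ as the whole network, with $\lambda=w-4^h>0$. Strength gives $S^*\ge4^h$. Fragility, applied to the initial state, gives $\mathcal R^*\le400\cdot3^h$. No monotonicity of the policies was used. ∎

## V. Conclusions and Future Work

On trees of depth at most $d$, the worst-case ratio between the backward propagation bound and the optimal margin of resilience is $2^{\Theta(d)}$, and the upper estimate does not depend on out-degrees or capacities. The bound is exact when all nodes are regular. This covers the setting of the main theorem of [8] and all trees with convex branch functions.

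We have not determined the exact margin on the remaining trees. The base of the exponential lies between $(4/3)^{1/3}$ and $8$, and we have not optimized either constant. The policy of Proposition 2 is obtained as a limit, and we make no claim about the cost of computing it. Efficient constructions, and comparable bounds for networks that are not trees, are left open.

## Appendix

We record the basic properties of the BPA functions. Their monotonicity is also stated in the appendix of [8].

**Lemma 1.** *Let $\alpha$ be a link or a node other than $n$. Then $S_\alpha$ is continuous and nonincreasing, $S_\alpha(0)=\Gamma_\alpha$, and $S_\alpha(\mu)>0$ if and only if $\mu<\Gamma_\alpha$.*

*Proof.* By (1), the properties hold for links entering $n$, and they pass from $\tau_e$ to $e$. Suppose that they hold for all $e\in\mathcal E_v^+$.

At $\mu=0$ all flows vanish, so $S_v(0)=\sum_eS_e(0)=\Gamma_v$. If $\mu<\Gamma_v$, the choice $x_e=\mu\Gamma_e/\Gamma_v$ in (2) shows that $S_v(\mu)>0$. If $\mu\ge\Gamma_{\mathcal J}$, every feasible $x$ has a coordinate $x_e\ge\Gamma_e$. Induction on $|\mathcal J|$ then gives $S(\mathcal J,r,\mu)=0$.

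For $\theta\in[0,1]$, multiplication by $\theta$ maps $\mathcal X(\mathcal J,r,\mu)$ into $\mathcal X(\mathcal J,\theta r,\theta\mu)$. Induction on $|\mathcal J|$ gives $S(\mathcal J,\theta r,\theta\mu)\ge S(\mathcal J,r,\mu)$. Hence $S_v$ is nonincreasing.

Finally, we show by induction on $|\mathcal J|$ that $S(\mathcal J,\cdot,\cdot)$ is continuous on $\{(r,\mu):\mathbf 0\le r\le C,\ r_{\mathcal J}\le\mu\}$. Where $\mu\le C_{\mathcal J}$, the feasible set is a nonempty polytope with a fixed constraint matrix, so it depends continuously on $(r,\mu)$. The objective is continuous by induction, so the maximum is attained and is continuous there. Where $\mu\ge C_{\mathcal J}$, the function vanishes. These two closed sets cover the domain, which proves continuity. ∎
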